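# COVERS VERSUS VERTEX DISSECTIONS OF CONVEX POLYTOPES IN MULTIPARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The multiparametric linear programming problem with free right-hand sides asks for the maximum of $c^Tx$ subject to $Ax=\lambda$, $x\ge 0$, where $A$ is an $(m,n)$ matrix and all $m$ elements of $\lambda$ are parameters. The feasible sets are assumed to be bounded.

Let $K$ be the set of feasible $\lambda$. Let $C$ be the least number of regions of optimal bases whose union is $K$, and let $D$ be the least such number when the regions, taken whole, must not overlap. If $c=0$ and the columns of $A$ are the vertices of an $(m-1)$-dimensional convex polytope, then $C$ and $D$ are the least numbers of simplices, spanned by these vertices, that cover and that dissect the polytope.

We show that a truncated simplex has $C\le m(m-1)$ and $D\ge(2^m-2m)/2^{\lfloor m/3\rfloor}$. More generally, for $m\ge2$ and $n\ge3m$, the largest ratio $D/C$ among problems with $m$ rows and at most $n$ columns lies between
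$$\left(\frac{L}{250\ln L}\right)^{m/2}\quad\text{and}\quad mL^{m-1},\qquad L=\min\{m,\;1+\ln(n/m)\}.$$
The lower bounds also hold for face-to-face triangulations with additional vertices.

## 1. Introduction

Gal and Nedoma [7] solve a multiparametric linear program by listing optimal bases whose regions cover the feasible parameters without overlapping. In the absence of dual degeneracy there is no choice in the matter. In its presence they discard overlapping regions for the sake of efficiency, and later methods enforce the same requirement by lexicographic perturbation [8]. A user who only looks up an optimal basis for a given parameter is served equally well by any cover. We ask how much shorter the list can become when overlaps are allowed.

Exponentially long lists are known to be necessary for some problems with a scalar parameter (see, e.g., [9], [10]), but those bounds apply to all covers alike. We consider the case in which every right-hand side is a parameter. The regions are then entire simplicial cones, and the question becomes one about convex polytopes: how much smaller can a simplicial cover be than the smallest dissection or triangulation?

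Bliss and Su [2] proved that the covering number of a polytope is at most the size of any triangulation, even one with additional vertices. They remarked how little is known about the strictness of this and the related inequalities. As far as we know, the closest published results are three-dimensional. A vertex dissection can be smaller than every vertex triangulation [1], for instance with six tetrahedra against seven [6]. Joining copies of a fixed polytope gives at most an exponential ratio, and leaves the smallest triangulation bounded by a fixed power of the smallest cover.

This paper passes both of these limits.

1. A polytope can have a cover of quadratic size although all its vertex dissections and all its triangulations have exponential size (Theorems 2.6 and 4.1). With a cover of polynomial size, the base of the exponential can be any constant (Theorem 2.7).
2. The largest ratio $D/C$ for $m$ rows lies between $m^{(1/2-o(1))m}$ and $m!$. With at most $n$ columns it is $L^{\Theta(m)}$, provided that $L$ exceeds an absolute constant (Theorems 2.8 and 3.3).

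The usual lower bounds for dissections divide the volume of the polytope by that of its largest simplex, in the Euclidean or the hyperbolic sense (see, e.g., [2], [13], [14]). A positive measure on the polytope bounds covers as well, so it cannot separate $C$ from $D$. We borrow the volume argument, but apply it with signs after the polytope has been collapsed onto a hypersimplex. The total signed volume of a dissection survives the collapse, whereas a cover may lose all its volume.

§2 gives the notation, the collapse argument and the examples. §3 proves the upper bound. §4 treats additional vertices, and §5 contains a numerical example.

## 2. The Lower Bound for Nonoverlapping Regions

### 2.1. *Notation*

We consider the problem
$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax=\lambda,\quad x\ge0,\tag{2.1}$$
where $\lambda\in E^m$, $m\ge2$, and $A$ has rank $m$ and columns $a_1,\dots,a_n$. This is the problem of [7, §2] with $b^*=0$ and $F$ the unit matrix. Throughout we assume that
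$$Ax=0,\ x\ge0\quad\text{only for}\quad x=0.\tag{2.2}$$
Equivalently, the feasible sets are bounded, or the columns lie in an open half-space. The set $K$ of feasible $\lambda$ is the pointed cone generated by the columns.

For an $m$-tuple $\rho=[j_1,\dots,j_m]$, let $A_\rho$ be the matrix formed by the corresponding columns. We call $\rho$ a basis if $\det A_\rho\neq0$, and an optimal basis if it is also dual feasible. Its region is
$$R_\rho=\{\lambda: A_\rho^{-1}\lambda\ge0\}.$$
For $c=0$ every basis is optimal.

If all columns of $A$ have the same positive sum, we put
$$V(A)=m!\,\operatorname{vol}\operatorname{conv}\{0,a_1,\dots,a_n\},\qquad M(A)=\max_\rho|\det A_\rho|.$$
The unit vectors are denoted by $e_i$.

### 2.2. *Basic Theorems and Definitions*

**Definition 2.1.** A set $S$ of optimal bases is a *cover* if $\bigcup_{\rho\in S}R_\rho=K$. It is *nonoverlapping* if these regions have disjoint interiors. The least size of a cover is $C(A,c)$, and that of a nonoverlapping cover is $D(A,c)$. For $c=0$ we write $C(A)$ and $D(A)$. Finally, $\Pi(m,n)$ is the largest value of $D(A,c)/C(A,c)$ over all problems (2.1), (2.2) with $m$ rows and at most $n$ columns.

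In the rest of §2 we take $c=0$.

*Note.* If the columns have the same positive sum, every nonoverlapping cover $S$ satisfies
$$\sum_{\rho\in S}|\det A_\rho|=V(A).\tag{2.3}$$
If, moreover, they are the vertices of a polytope $P$, then $C(A)$ and $D(A)$ are the numbers denoted by $C(P)$ and $D^v(P)$ in [2].

**Definition 2.2.** A *flag* is a chain $F_1\subset\dots\subset F_m=K$ of faces of $K$ with $\dim F_i=i$. Given an ordering of the columns, let $p(F)$ be the subscript of the first column lying in the face $F$. A flag is *admissible* if $a_{p(F_i)}\notin F_{i-1}$ for $i=2,\dots,m$. The bases $[p(F_1),\dots,p(F_m)]$ of the admissible flags form the *lexicographic cover*.

**THEOREM 2.1.** *The lexicographic cover is a nonoverlapping cover, with one basis for each admissible flag.*

PROOF. This is the pulling triangulation [5, §4.3.2]; for its description by flags see also [15]. A point of $K$ moving in the direction $-a_{p(K)}$ leaves $K$ through a facet that does not contain $a_{p(K)}$. Hence the cones generated by $a_{p(K)}$ and these facets cover $K$ and have disjoint interiors. Apply the same argument to each such facet. Q.E.D.

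The next theorem is in substance known from the study of linear relations among simplices (cf. [3], [11]). We prove it in the form needed here, since the regions of a nonoverlapping cover need not meet face to face.

**THEOREM 2.2.** *Let $a_j$, $j\in J$, be finitely many vectors in an open half-space of an oriented space of dimension $k\ge1$. Let $\varphi$ be an alternating real function on $J^k$ which vanishes on linearly dependent tuples and satisfies*
$$\sum_{i=0}^k(-1)^i\varphi(j_0,\dots,j_{i-1},j_{i+1},\dots,j_k)=0\tag{2.4}$$
*for all $j_0,\dots,j_k\in J$. For an independent $k$-tuple $\rho$, let $\operatorname{sgn}\rho$ be its orientation and $\chi_\rho$ the characteristic function of its cone. If real numbers $\gamma_\rho$ satisfy*
$$\sum_\rho\gamma_\rho\,(\operatorname{sgn}\rho)\,\chi_\rho=0\quad\text{almost everywhere},\tag{2.5}$$
*then $\sum_\rho\gamma_\rho\varphi(\rho)=0$.*

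PROOF. We use induction on $k$. For $k=1$ all vectors lie on one ray. Then (2.5) says that $\sum\gamma_\rho=0$, and (2.4) says that $\varphi$ is constant.

Let $k\ge2$, and fix $j_0\in J$. Write $\rho^i$ for $\rho$ with its $i$th element deleted. By (2.4),
$$\sum_\rho\gamma_\rho\varphi(\rho)=\sum_H\ \sum_{(\rho,i)\in I_H}(-1)^{i-1}\gamma_\rho\,\varphi(j_0,\rho^i).\tag{2.6}$$
Here $H$ runs through the hyperplanes spanned by the given vectors, and $I_H$ consists of the pairs for which $\rho^i$ spans $H$. We show that each inner sum vanishes.

Choose $u\notin H$, and orient $H$ so that a tuple $\tau$ has the orientation $\operatorname{sgn}_H\tau$ of $(u,\tau)$. Let $y\in H$ lie on none of the other spanned hyperplanes. The left side of (2.5) is locally constant outside the spanned hyperplanes, so it vanishes at $y\pm\varepsilon u$ for small $\varepsilon>0$.

The difference $\chi_\rho(y+\varepsilon u)-\chi_\rho(y-\varepsilon u)$ is zero unless $(\rho,i)\in I_H$ for some $i$. In that case it equals $\eta\chi_{\rho^i}(y)$, where $\eta=1$ if the deleted vector lies on the same side of $H$ as $u$, and $\eta=-1$ otherwise. Also $\operatorname{sgn}\rho=(-1)^{i-1}\eta\operatorname{sgn}_H\rho^i$. Subtracting the two values of (2.5), we obtain
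$$\sum_{(\rho,i)\in I_H}(-1)^{i-1}\gamma_\rho\,(\operatorname{sgn}_H\rho^i)\,\chi_{\rho^i}=0\quad\text{almost everywhere in }H.$$

On the vectors lying in $H$, the function $\varphi(j_0,\cdot)$ is alternating and vanishes on dependent tuples. It also satisfies (2.4) with $k-1$ in place of $k$, because $\varphi$ vanishes on any $k$ vectors of $H$. By the induction hypothesis the inner sum in (2.6) is zero. Q.E.D.

**Definition 2.3.** A matrix $\bar A$ is a *collapse* of $A$ if there is a continuous family $A(t)$, $0\le t\le1$, with $A(0)=A$ and $A(1)=\bar A$, such that

(1) each $A(t)$ has rank $m$, and its columns have a common positive sum, and

(2) for $0\le t<1$, the sets of subscripts of the columns lying in the faces of the cone of $A(t)$ do not depend on $t$.

The collapse is *faithful* if $\det A_\rho=0$ implies $\det\bar A_\rho=0$. The *weight* of a basis $\rho$ of $A$ is
$$w(\rho)=\operatorname{sign}(\det A_\rho)\,\det\bar A_\rho.$$

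**THEOREM 2.3.** *If $\bar A$ is a faithful collapse of $A$, every nonoverlapping cover for $A$ has total weight $V(\bar A)$. Consequently,*
$$D(A)\ge V(\bar A)/M(\bar A).\tag{2.7}$$

PROOF. The function $\varphi(\rho)=\det\bar A_\rho$ is alternating. By faithfulness it vanishes on dependent tuples of columns of $A$. If a row of ones is placed above any $m+1$ columns of $\bar A$, the resulting matrix is singular by (1). Expansion along that row gives (2.4).

For any nonoverlapping cover, $\sum\chi_\rho$ is almost everywhere the characteristic function of $K$. Apply Theorem 2.2 to the difference of two such sums. It follows that all nonoverlapping covers have the same total weight.

We compute this weight for a lexicographic cover $S$. By (2), $S$ is the lexicographic cover for every $A(t)$ with $t<1$. Thus $\det A(t)_\rho$ does not vanish for $\rho\in S$ and $t<1$, and so it keeps its sign. By (2.3),
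$$\sum_{\rho\in S}\operatorname{sign}(\det A_\rho)\det A(t)_\rho=V(A(t)),\qquad 0\le t<1.$$
Both sides are continuous at $t=1$, which proves the first assertion. Since $w(\rho)\le M(\bar A)$, we obtain (2.7). Q.E.D.

### 2.3. *The Construction*

Let $2\le r\le m-1$ and $q\ge1$. The matrix $A(m,r,q)$ has one column
$$a_\pi=q^{r-1}e_{\pi_1}+q^{r-2}e_{\pi_2}+\dots+e_{\pi_r}\tag{2.8}$$
for each sequence $\pi$ of $r$ distinct elements of $\{1,\dots,m\}$. For $r=2$ and $q>1$, the convex hull of the columns is a simplex with all its corners cut off. For $q=1$ it is the hypersimplex
$$\{\lambda:\ 0\le\lambda_i\le1,\ \textstyle\sum_i\lambda_i=r\}.$$

**THEOREM 2.4.** *Let $q>1$. The columns of $A=A(m,r,q)$ are the vertices of their convex hull, and $\bar A=A(m,r,1)$ is a collapse of $A$ with*
$$V(\bar A)\ge r^m\bigl(1-m(1-1/r)^{m-1}\bigr),\qquad M(\bar A)\le r^{m/2}.\tag{2.9}$$
*The collapse is faithful if $q$ is an integer greater than $r^{m/2}+1$. For $r=2$ it is faithful for every $q>1$, and $M(\bar A)\le2^{\lfloor m/3\rfloor}$.*

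PROOF. Take $A(t)=A(m,r,q+t(1-q))$. The column sums of $A(t)$ are equal. Suppose that $u$ is orthogonal to all its columns. Replacing an element $i$ of $\pi$ by an unused element $j$ shows that $u_i=u_j$. This holds for all $i,j$, so $u=0$ and the rank is $m$.

For $t<1$, the column $a_\pi$ maximizes a given linear function $u$ over all columns exactly when
$$u_{\pi_1}\ge\dots\ge u_{\pi_r}\ge u_i\quad\text{for all } i \text{ not in } \pi.$$
This condition does not involve $t$, which proves (2) of Definition 2.3. A suitable $u$ with distinct elements singles out any prescribed column, so each column is a vertex.

The hypersimplex is obtained from the simplex with vertices $re_1,\dots,re_m$ by removing the $m$ parts $\lambda_i>1$. Each part is a copy of that simplex reduced in the ratio $1-1/r$. This gives the bound on $V(\bar A)$. The bound on $M(\bar A)$ is Hadamard's inequality.

For fixed $\rho$ we have $\det A_\rho=f(q)$ and $\det\bar A_\rho=f(1)$, where $f$ is a polynomial with integer coefficients. If $q$ is an integer and $f(q)=0$, then $q-1$ divides $f(1)$. When $q-1>r^{m/2}\ge|f(1)|$, this forces $f(1)=0$.

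Finally, let $r=2$. Regard the columns in $\rho$ as $m$ edges of a multigraph whose nodes are the rows. Suppose that $\det\bar A_\rho\ne0$. Then every component has as many edges as nodes, and hence has exactly one cycle. Expand either determinant successively along the rows of the leaves. Up to sign, we obtain a product of positive entries and of one determinant for each cycle.

The determinant of a cycle has two terms, with equal signs if the cycle is odd and opposite signs if it is even. For $\bar A$ both terms have absolute value one, so all cycles are odd. Therefore $\det A_\rho\ne0$. There are at most $\lfloor m/3\rfloor$ cycles, and each contributes a factor 2 to $|\det\bar A_\rho|$. Q.E.D.

We now construct small covers. Put
$$s_j=q^{r-j}+\dots+q+1,\qquad j=1,\dots,r,$$
so that $s_j=qs_{j+1}+1$. The condition
$$s_j\ge m\,s_{j+1},\qquad j=1,\dots,r-1,\tag{2.10}$$
holds whenever $q\ge m$. It also holds for $r=2$, $q=m-1$.

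**THEOREM 2.5.** *If $q>1$ and (2.10) holds, then $C(A(m,r,q))\le m^{2r}$. For $r=2$ the bound improves to $m(m-1)$.*

PROOF. Let $Q\subset E^r$ be the convex hull of all permutations of $(q^{r-1},\dots,q,1)$. By Rado's theorem [12], a vector belongs to $Q$ if and only if its elements sum to $s_1$ and any $j$ of them sum to at most $s_1-s_{j+1}$, for $j=1,\dots,r-1$.

The permutohedron $Q$ is a simple $(r-1)$-polytope with $r!$ vertices, so its cone has $r!(r-1)!$ flags. By Theorem 2.1 we may fix $N_r\le r!(r-1)!$ simplices of dimension $r-1$, spanned by vertices of $Q$, that cover $Q$. Here $N_2=1$.

Let $\lambda\in K$ be nonzero, and scale it so that its elements sum to $s_1$. It is then a convex combination of the columns. Hence any $j<r$ of its elements sum to at most $s_1-s_{j+1}$. We find a basis for $\lambda$ in three steps.

*Step A.* Choose the positions of the $r-1$ largest elements of $\lambda$. Form $y\in E^r$ from these elements, taken in order of position, followed by the sum of all the others. We claim that $y\in Q$.

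Rado's inequalities are already known for sets that omit the last element of $y$. Consider a set of $j\le r-1$ elements that includes it. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$ be the elements of $\lambda$ in decreasing order. The complement of the set consists of $r-j$ of the numbers $\lambda_{(1)},\dots,\lambda_{(r-1)}$, so its sum is at least
$$\lambda_{(j)}\ \ge\ \frac{\lambda_{(j)}+\dots+\lambda_{(m)}}{m}\ \ge\ \frac{s_j}{m}\ \ge\ s_{j+1}.$$
This proves the claim.

*Step B.* Choose one of the $N_r$ simplices that contains $y$. Write $y=\sum_{k=1}^r\alpha_kv_k$, where the $v_k$ are its vertices and $\alpha_k\ge0$. Let $\beta_k>0$ be the last element of $v_k$.

For each of the $m-r+1$ positions $l$ not chosen in Step A, define $a^{kl}\in E^m$ as follows. It has the first $r-1$ elements of $v_k$ in the chosen positions, $\beta_k$ in position $l$, and zeros elsewhere. Each $a^{kl}$ is a column of the form (2.8).

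*Step C.* The transportation problem
$$\sum_lz_{kl}=\alpha_k\beta_k,\qquad\sum_kz_{kl}=\lambda_l,\qquad z_{kl}\ge0,$$
is balanced, and each of its solutions gives $\lambda=\sum(z_{kl}/\beta_k)a^{kl}$. The northwest corner rule produces a solution supported on a staircase of $m$ cells in the $r\times(m-r+1)$ table. There are $\binom{m-1}{r-1}$ staircases.

The columns on a staircase form a basis. Indeed, suppose that $\sum(z_{kl}/\beta_k)a^{kl}=0$ for real $z_{kl}$ supported on it. The column sums of $z$ vanish. So do its row sums, because the $v_k$ are linearly independent. A staircase contains no cycle, and therefore $z=0$.

The number of bases that the three steps can produce is at most
$$\binom m{r-1}N_r\binom{m-1}{r-1}\le r\,m^{2r-2}\le m^{2r}.$$
For $r=2$ the left side equals $m(m-1)$. Q.E.D.

**THEOREM 2.6.** *Let $m\ge3$, and let $A$ consist of the $m(m-1)$ columns $(m-1)e_i+e_j$, $i\ne j$. Then*
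$$C(A)\le m(m-1),\qquad D(A)\ge\frac{2^m-2m}{2^{\lfloor m/3\rfloor}}.$$

PROOF. Here $A=A(m,2,m-1)$, and (2.9) gives $V(\bar A)\ge2^m-2m$. Apply Theorems 2.3, 2.4 and 2.5. Q.E.D.

*Note 1.* A $d$-polytope with $n$ vertices cannot be covered by fewer than $n-d$ simplices spanned by its vertices [4]. Here $n-d=(m-1)^2$. Thus the cover is nearly as small as is possible for any polytope with this dimension and number of vertices.

*Note 2.* The lower bound concerns whole regions of bases, as in [7]. It does not apply if the regions may be trimmed by additional inequalities.

**THEOREM 2.7.** *Let $2\le r\le(m-1)/\ln(2m)$, and let $q\ge m^m$ be an integer. Then $A=A(m,r,q)$ has at most $m^r$ columns, and*
$$C(A)\le m^{2r},\qquad D(A)\ge\tfrac12r^{m/2}.$$

PROOF. Condition (2.10) holds, and the collapse is faithful by Theorem 2.4. Moreover, $m(1-1/r)^{m-1}\le me^{-(m-1)/r}\le\frac12$, so that
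$$V(\bar A)\ge\tfrac12r^m.\tag{2.11}$$
Apply Theorems 2.3 and 2.5, with $M(\bar A)\le r^{m/2}$. Q.E.D.

**THEOREM 2.8.** *Let $m\ge2$, $n\ge3m$, and $L=\min\{m,1+\ln(n/m)\}$. Then*
$$\Pi(m,n)\ge\left(\frac L{250\ln L}\right)^{m/2}.$$
*A ratio at least this large occurs with $c=0$ and with columns that are the vertices of an $(m-1)$-polytope.*

PROOF. We have $L\ge2$. For $L<20$ the right side is less than one, and the unit matrix suffices. Let $L\ge20$, and put $r=\lfloor L/(3\ln L)\rfloor$. Then
$$r\ge2,\qquad r\ge\frac{2L}{9\ln L},\qquad r\ln(2L)\le0.42L\le\frac{L-3}2.\tag{2.12}$$

Let $b=\lfloor L\rfloor\le m$. Split $m$ into $\lceil m/b\rceil$ integers that differ by at most one. Each of these integers $\mu$ satisfies $b/2\le\mu\le b$. By (2.12),
$$r\ln(2\mu)\le\mu-1.\tag{2.13}$$

Let $A$ be block diagonal, with one block $A(\mu,r,q)$ for each of these integers and with $q=m^m$. Its columns are the vertices of the join of the polytopes of the blocks. By (2.13), a block has at most $\mu^r\le e^{\mu-1}\le n/m$ columns. Hence $A$ has at most $n$ columns.

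The cone of $A$ is the product of the cones of the blocks, and its faces are the products of their faces. Letting $q$ decrease to 1 in all blocks at once therefore gives a collapse $\bar A$. Every column of $\bar A$ consists of $r$ ones and of zeros, so $M(\bar A)\le r^{m/2}$. The divisibility argument of Theorem 2.4 shows that the collapse is faithful.

Products of covers are covers, and products of nonoverlapping covers are nonoverlapping. In particular, by (2.3), $V(\bar A)$ is the product of the values for the blocks. Theorem 2.7 and (2.11) now give
$$C(A)\le\prod\mu^{2r},\qquad V(\bar A)\ge\prod\tfrac12r^\mu,$$
with products taken over the blocks. By (2.13), $2\mu^{2r}\le(2\mu)^{2r}\le e^{2\mu}$. From (2.7) and (2.12) we conclude that
$$\frac{D(A)}{C(A)}\ge r^{m/2}e^{-2m}\ge\left(\frac{2L}{9e^4\ln L}\right)^{m/2}.$$
Since $9e^4/2<250$, the theorem follows. Q.E.D.

## 3. The Upper Bound for Nonoverlapping Regions

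### 3.1. *Basic Theorems*

We show next that the examples of §2 give the correct order of $\ln\Pi(m,n)$ for large $L$. In this part we still take $c=0$.

**THEOREM 3.1.** *The cone $K$ has at most $m!\,C(A)$ flags.*

PROOF. Fix a smallest cover and a flag $F_1\subset\dots\subset F_m$. Choose $y_i\in F_i\setminus F_{i-1}$, where $F_0=\{0\}$. These vectors are linearly independent. Some region $R_\rho$ of the cover contains
$$y_1+\varepsilon y_2+\dots+\varepsilon^{m-1}y_m$$
for a sequence of positive $\varepsilon$ tending to zero. Hence in each row of the nonsingular matrix $A_\rho^{-1}(y_1,\dots,y_m)$ the first nonzero element is positive.

Let $I_i$ be the set of rows in which that element occurs among the first $i$ columns. For small $\varepsilon$, the point $y_1+\dots+\varepsilon^{i-1}y_i$ of $F_i$ is a strictly positive combination of the basic columns belonging to $I_i$. Since $F_i$ is a face, these columns lie in $F_i$. Their span also contains $y_1,\dots,y_i$, so they form a basis of the span of $F_i$.

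Thus $|I_i|=i$, and $F_i$ is the intersection of $K$ with the span of these columns. The flag is therefore determined by $\rho$ together with an ordering of its $m$ elements. Q.E.D.

**THEOREM 3.2.** *Every lexicographic cover has at most $m!\,C(A)$ bases. If the columns are ordered uniformly at random, the expected number of bases is at most*
$$m\bigl(1+\ln(n/m)\bigr)^{m-1}C(A).$$

PROOF. The first assertion follows from Theorems 2.1 and 3.1.

Fix a flag, and let $n_i$ be the number of columns in $F_i$, so that $n_i\ge i$ and $n_m=n$. Given the relative order of the columns in $F_{i-1}$, the first column of $F_i$ lies outside $F_{i-1}$ with probability $1-n_{i-1}/n_i$. Hence the flag is admissible with probability
$$\prod_{i=2}^m\left(1-\frac{n_{i-1}}{n_i}\right)\le\prod_{i=2}^m\delta_i,\qquad\text{where }\delta_i=\ln\frac{n_i}{n_{i-1}}.$$
Using $n_k\ge k$ and $m!\ge m^me^{1-m}$, we find
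$$\sum_{i=2}^m(i-1)\delta_i=\sum_{k=1}^{m-1}\ln\frac n{n_k}\le(m-1)\ln\frac nm+\ln\frac{m^m}{m!}\le(m-1)\left(1+\ln\frac nm\right).$$
The inequality between the arithmetic and geometric means gives
$$m!\prod_{i=2}^m\delta_i=m\prod_{i=2}^m(i-1)\delta_i\le m\left(1+\ln\frac nm\right)^{m-1}.$$
Sum the probabilities over the at most $m!\,C(A)$ flags. Q.E.D.

### 3.2. *Arbitrary Prices*

**THEOREM 3.3.** *For $n\ge m\ge2$ and $L=\min\{m,1+\ln(n/m)\}$,*
$$\Pi(m,n)\le\min\Bigl\{m!,\ m\bigl(1+\ln(n/m)\bigr)^{m-1}\Bigr\}\le mL^{m-1}.$$

PROOF. The dual polyhedron $\{u:A^Tu\ge c\}$ is nonempty by (2.2), and it has vertices because $A$ has rank $m$. For a vertex $u$, let $A^u$ consist of the columns with $a_j^Tu=c_j$. The cone $K_u$ of $A^u$ is the set of $\lambda$ for which $u$ is dual optimal. These cones have dimension $m$, cover $K$, and have disjoint interiors.

The optimal bases are exactly the bases of the matrices $A^u$. The interior of $K_u$ meets only regions of bases of $A^u$, and regions are closed. Therefore
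$$C(A,c)=\sum_uC(A^u),\qquad D(A,c)=\sum_uD(A^u).$$
Apply Theorem 3.2 to each $A^u$, which has at most $n$ columns. The last inequality of the theorem uses $m!\le m^m$. Q.E.D.

*Note 1.* The lexicographic cover is the result of a familiar rule for breaking ties: among the optimal solutions, maximize the variables one after another in the given order. This is the motion used in the proof of Theorem 2.1. Thus, for a random order, no cover is smaller than the expected output of this rule by more than the factor $mL^{m-1}$.

*Note 2.* For this rule the exponent is sharp. Consider a block $A(\mu,r,q)$ of Theorem 2.8, with $L\ge20$. The columns supported in a set $I$ of at least $r$ rows generate a face of dimension $|I|$. If $|I|>r$, each of the $r$ rows in the support of the first column of this face can be deleted from $I$. Each deletion gives a facet of the same kind that does not contain that column. Hence every lexicographic cover of the block has at least $r^{\mu-r}\ge(r/e)^\mu$ bases, by (2.13).

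The rule acts on the blocks separately, and $C(A)\le e^{2m}$. So every lexicographic cover for $A$ has at least
$$(r/e^3)^m\,C(A)\ge\left(\frac L{100\ln L}\right)^mC(A)$$
bases.

*Note 3.* For the best nonoverlapping cover, Theorems 2.8 and 3.3 place $\ln\Pi(m,n)/(m\ln L)$ between $\frac12-o(1)$ and $1+o(1)$ as $L\to\infty$. We have not determined the constant.

## 4. Triangulations with Additional Vertices

One may also divide the parameters into simplices with freely chosen vertices and interpolate between solutions stored at these vertices. If the simplices meet face to face, the bounds of §2 remain valid. The proof combines the collapse with the labeling argument of Bliss and Su [2, Theorem 1].

**THEOREM 4.1.** *Let the columns of $A$ be the vertices of a polytope $P$, and let $\bar A$ be a collapse of $A$, not necessarily faithful. Then every face-to-face triangulation of $P$, with arbitrary vertices, has at least $V(\bar A)/M(\bar A)$ simplices of dimension $m-1$.*

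PROOF. Scale each $A(t)$ to have column sums one. This does not change the ratio in question. The convex hulls $P(t)$ of the columns then have dimension $m-1$ and lie in one hyperplane. Interiors and boundaries are taken in that hyperplane.

For each vertex $v$ of the triangulation, choose a column $a_{j(v)}$ in the smallest face of $P$ containing $v$. Let $f_t:P\to P(t)$ send $v$ to $a_{j(v)}(t)$ and be affine on each simplex. Since the simplices meet face to face, $f_t$ is well defined and continuous.

A facet $F$ of $P$ is mapped into the convex hull of those $a_j(t)$ for which $a_j\in F$. For $t<1$ this hull is a facet of $P(t)$. For $t=1$ it lies in the boundary of $P(1)$, as is seen by passing to a limit of supporting hyperplanes. Thus $f_t(\partial P)\subset\partial P(t)$ for all $t$.

Let $g(t)$ be the mean of the columns of $A(t)$, an interior point of $P(t)$. The map $f_0$ sends each facet into itself, and so does its linear homotopy to the identity. Hence $f_0$ has degree one at $g(0)$. By homotopy invariance, $f_1$ has degree one at $g(1)$.

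The interior of $P(1)$ is connected and does not meet $f_1(\partial P)$, so the degree is one at each of its points. It follows that $f_1$ maps $P$ onto $P(1)$. The image of each simplex occupies at most the fraction $M(\bar A)/V(\bar A)$ of the volume of $P(1)$. Q.E.D.

*Note.* Let $T(P)$ be the least size of such a triangulation. All lower bounds in Theorems 2.6–2.8 were obtained from the ratio $V(\bar A)/M(\bar A)$, so they hold with $T(P)$ in place of $D(A)$. Pulling triangulations are face to face [5], so Theorem 3.2 bounds $T(P)$ from above. In particular, the largest ratio $T(P)/C(P)$ among $d$-polytopes lies between $d^{(1/2-o(1))d}$ and $(d+1)!$. Our lower bounds do not treat dissections that both use additional vertices and fail to meet face to face.

## 5. Numerical Example

We illustrate Theorem 2.6, writing $ij$ for the column $(m-1)e_i+e_j$.

Let $m=4$ and $\lambda=(8,1,3,4)^T$. The steps of Theorem 2.5 are homogeneous, so no scaling is needed. Step A chooses the first position, and Step B gives
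$$y=(8,8)^T=2(3,1)^T+2(1,3)^T.$$
The transportation problem has supplies $2,6$ and demands $1,3,4$. Step C produces Table 1.

TABLE 1

| | $l=2$ | $l=3$ | $l=4$ | Supply |
|---|---|---|---|---|
| Columns $1l$ ($\beta_1=1$) | 1 | 1 | | 2 |
| Columns $l1$ ($\beta_2=3$) | | 2 | 4 | 6 |

The basis is $[12,13,31,41]$, with
$$x_{12}=1,\qquad x_{13}=1,\qquad x_{31}=\tfrac23,\qquad x_{41}=\tfrac43.$$

The columns $13$ and $31$ coincide after the collapse, so this basis has weight zero. The same happens at the step of every staircase, for every $m$. Thus all bases of the small cover have weight zero, whereas every nonoverlapping cover has total weight at least $2^m-2m$. Table 2 shows the resulting bounds.

TABLE 2

| Rows $m$ | Columns $n$ | Regions sufficient with overlaps | Regions necessary without overlaps |
|---|---|---|---|
| 8 | 56 | 56 | 60 |
| 12 | 132 | 132 | 255 |
| 20 | 380 | 380 | 16,384 |
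| 30 | 870 | 870 | 1,048,576 |
| 50 | 2,450 | 2,450 | 17,179,869,184 |
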